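# Sharp rates of convergence for estimates of a noise-contaminated chaotic time series

Claude

*Autonomous unpublished manuscript*

## Contents

1. Introduction
2. The filters
3. Examples
4. Convergence rate
5. Conclusion

## Abstract

We estimate a signal $X_i=F(X_{i-1})$ from $Y_i=X_i+Z_i$, $1\le i\le n$. The map $F$ is unknown, and $X_0$ has the SRB distribution of an Axiom A attractor. The errors are independent, centered and bounded by a known $\delta$, with $5\delta$ below a separation threshold. We study the largest error over the times $(\log n)^2\le i\le n-(\log n)^2$. For every $C^\infty$ attractor, one filter makes this error almost surely $O(n^{-\alpha})$ for all $\alpha<\frac12$, and no filter can guarantee $o(n^{-1/2})$. For $C^s$ maps, $s\ge2$, whose attractor is a $C^s$ manifold or is nowhere flat, a second filter attains $(\log n/n)^{s/(2s+D)}$, where $D$ is an exponent bounding the masses of balls from below. This rate, including the logarithm, is optimal on a class of solenoids.

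## 1 Introduction

We show that the orbit of an unknown smooth hyperbolic map can be recovered from small bounded noise at nearly the parametric rate, at all interior times at once. The data are $Y_i=X_i+Z_i\in\mathbf R^d$, $1\le i\le n$, where $X_i=F^i(X_0)$ moves on an Axiom A attractor $\Lambda$ with SRB measure $\mu$. The noise satisfies Lalley's conditions [Lal99], recalled in Section 2. A *filter* is a measurable rule producing estimates $\hat X_i$ from the data, and its error is

$$R_n=\max_{(\log n)^2\le i\le n-(\log n)^2}|\hat X_i-X_i|. \tag{1}$$

Lalley [Lal99] constructed a uniformly consistent filter, and Lalley and Nobel [LN06] extended consistency to expansive maps. Stover [Sto04] states that the noise average in Lalley's filter is $O(n^{-\alpha})$ for all $\alpha<\frac12$ (his Theorem 4.1), and deduces the same rate for the whole error (his Corollary 4.1). That deduction is incorrect: we show in Proposition 2.1 that the bias decays more slowly than every power of $n$. We know of no earlier valid proof of such a rate for any filter when $F$ is unknown.

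Under Lalley's conditions we prove the following.

- There is a filter, using only $\delta$, with $R_n=O(n^{-1/2+K/s})$ almost surely whenever $F$ is $C^s$ for an integer $s\ge2K$. The constant $K$ is explicit in $d$ and the contraction and expansion rates. So every $\alpha<\frac12$ is attained on every $C^\infty$ attractor. Some $\alpha>0$ is attained on every $C^2$ attractor (Theorem 4.1).
- Suppose that $F$ is $C^s$ with $s\ge2$ known, that balls of radius $r$ centered on $\Lambda$ have mass at least $cr^D$, and that $\Lambda$ is a $C^s$ manifold or is nowhere flat. Then a second filter has $R_n=O((\log n/n)^{s/(2s+D)})$ almost surely (Theorem 4.2). This covers Smale's solenoid and all planar Axiom A attractors.
- The exponent $\frac12$ cannot be exceeded on the translates of any attractor. The second rate cannot be improved on a class of $C^s$ solenoids (Theorem 4.3). In particular, no filter attains Stover's rate under his $C^2$ hypothesis alone.

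The main difficulty is to pass from an average error to a maximum error, since $\Lambda$ may be a fractal with very uneven mass and shape. We do this with an inequality that bounds a smooth function on any sufficiently smooth Axiom A attractor by nearly the first power of its $L^2(\mu)$ norm (Lemma 4.1).

Several ingredients come from earlier work. The norms and the Lasota–Yorke estimate used for Lemma 4.1 follow Gouëzel and Liverani [GL06, GL08]. Fitting a map and then a nearby orbit goes back to Kostelich and Yorke [KY90]. Our pilot estimate is a block version of Lalley's filter and uses his independence argument. Choosing the most regular fit whose residuals pass local tests is an idea from regression [Nem85, DK01], where rates of the form $(\log n/n)^{s/(2s+d)}$ are classical [Sto82]. For background on Axiom A maps, see [Bow75, KH95].

## 2 The filters

Let $F$ be a $C^2$ diffeomorphism of an open subset of $\mathbf R^d$ onto its image. An *Axiom A attractor* is a compact, topologically transitive, attracting hyperbolic set $\Lambda$ which is not a single periodic orbit. It contains the unstable manifolds of its points. Write $E^-$ and $E^+$ for the stable and unstable bundles and $u=\dim E^+$, so that $1\le u\le d-1$.

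Fix $\lambda<1$ strictly larger than the uniform contraction rates of $DF|E^-$ and $DF^{-1}|E^+$. Fix $\chi\ge1$ with $\|DF\|<\lambda^{-\chi}$ on $\Lambda$. By the Gibbs property of $\mu$ there is a $D\ge1$ with

$$\mu(B(x,r))\ge cr^D\qquad(x\in\Lambda,\ 0<r\le1). \tag{2}$$

Let $\Delta$ be a separation threshold: $\sup_{k\in\mathbf Z}|F^kx-F^ky|>\Delta$ for distinct $x,y\in\Lambda$. The next two hypotheses are in force throughout.

**HYPOTHESIS 2.1** *The $Z_i$ are independent, $EZ_i=0$ and $|Z_i|\le\delta$, where $0<5\delta<\Delta$.*

**HYPOTHESIS 2.2** *$X_0$ has law $\mu$ and is independent of the noise.*

Constants $c,C>0$ never depend on $n$, which is taken large. An event holds *with high probability* if its failure probabilities are summable in $n$. It then holds almost surely for all large $n$.

For real $s\ge2$ put $k=\lceil s\rceil-1$. Let $\|g\|_s$ be the largest of $\sup\|D^jg\|$, $0\le j\le k$, and the Hölder seminorm of $D^kg$ of exponent $s-k$. Write $\|g\|_\Lambda=\max_\Lambda|g|$. When $F$ is $C^s$, we cut it off away from $\Lambda$ so that it is defined on $\mathbf R^d$ and $\|F\|_s<\infty$.

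Let $I$ be an interval of integers, and $\ell(i)$ the distance from $i$ to its nearer endpoint. Call $(x_i)_{i\in I}$ *$(s,L)$-regular* if it is an orbit of a map $G:\mathbf R^d\to\mathbf R^d$ with $\|G\|_s\le L$, and every sequence $y$ with $\max|y_i-x_i|<1/L$ satisfies

$$|y_i-x_i|\le L\Big(\max_k|y_{k+1}-G(y_k)|+e^{-\ell(i)/L}\Big)\qquad(i\in I). \tag{3}$$

Regularity is preserved when $L$ is increased, or when an integer $s$ is replaced by a smaller integer.

**LEMMA 2.1** *If $F$ is $C^s$, there is an integer $L_0$ such that every orbit segment in $\Lambda$ is $(s,L_0)$-regular with $G=F$. Also, if $x,y\in\Lambda$ and $|F^kx-F^ky|\le5\delta$ for $|k|\le m$, then $|x-y|\le Ce^{-cm}$.*

PROOF: Put $e_i=y_i-x_i$ and $\eta=\max|y_{k+1}-F(y_k)|$. Then $e_{i+1}=DF(x_i)e_i+w_i$ with $|w_i|\le\eta+C|e_i|/L$. Solve the stable component forward and the unstable component backward to get

$$|e_i|\le C\lambda^{\ell(i)}+C\sum_k\lambda^{|i-k|}(\eta+|e_k|/L).$$

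The weights $v_i=\eta+\lambda^{\ell(i)/2}$ satisfy $\sum_k\lambda^{|i-k|}v_k\le Cv_i$. Thus $Q=\max|e_i|/v_i$ satisfies $Q\le C+CQ/L$, which gives (3) for large $L$.

By compactness there is a $k_0$ such that closeness within $5\delta$ for $|k|\le k_0$ forces $|x-y|<1/L_0$. Applying (3) on $[-m+k_0,m-k_0]$ proves the last claim. ∎

The attractor has $p_0\ge1$ cyclically permuted components, on each of which $F^{p_0}$ is mixing. Call a nonrandom set $T\subset\{1,\dots,n\}$ *balanced* if it has at least $|T|/(2p_0)$ elements in each residue class modulo $p_0$.

**LEMMA 2.2** *For balanced $T$ and Borel $E\subset\Lambda$,*

$$P\Big[\#\{i\in T:\operatorname{dist}(X_i,E)\le\tfrac1n\}<c|T|\mu(E)\Big]\le n\exp\Big(-\frac{c|T|\mu(E)}{\log n}\Big).$$

*If $r\le1$ and $|T|r^D\ge n^a$ for a fixed $a>0$, then outside an event of probability $\exp(-n^{a/2})$,*

$$\#\{i\in T:|X_i-z|\le r\}\ge c|T|r^D\quad\text{for all }z\in\Lambda. \tag{4}$$

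PROOF: Restrict $E$ to one component, condition on the component of $X_0$, and keep the appropriate residue class of $T$. This reduces us to the mixing case.

The system is then a Hölder image of a mixing subshift of finite type with a Gibbs measure [Bow75]. The Gibbs property gives a $k_1$ such that $P(A\cap B)\ge cP(A)P(B)$ for cylinder events whose intervals of coordinates are at least $k_1$ apart.

Take $l=O(\log n)$ so that cylinders on $[-l,l]$ have images of diameter at most $1/n$. Let $E'$ be the union of those whose images meet $E$. Deal the elements of $T$, in increasing order, cyclically into $2l+k_1$ classes. Within a class, each visit to $E'$ has conditional probability at least $c\mu(E)$ given the earlier outcomes. The binomial Chernoff bound in each class gives the first claim.

For (4), apply this to the balls of radius $r/3$ about an $r/3$-net of $\Lambda$, noting that $r\ge3/n$. ∎

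### 2.1 Lalley's filter

Lalley takes $\kappa_n\to\infty$ with $\kappa_n=o(\log n)$, and estimates $X_i$ by the average of $Y_\nu$ over

$$A_i=\Big\{\nu:\max_{|k|\le\kappa_n}|Y_{\nu+k}-Y_{i+k}|<3\delta\Big\}.$$

**PROPOSITION 2.1** *For every Axiom A attractor and every $\alpha>0$, almost surely for all large $n$,*

$$\max_{n/3\le i\le2n/3}\Big|\frac1{|A_i|}\sum_{\nu\in A_i}(X_\nu-X_i)\Big|>n^{-\alpha}.$$

PROOF: Take $r=e^{-C\kappa_n}$, with $C$ so large that $|X_\nu-X_i|\le4r$ implies $\nu\in A_i$ for $i,\nu\in[n/3,2n/3]$. Let $z$ maximize $|z|$ on $\Lambda$. Then $\langle z-x,z\rangle\ge|z-x|^2/2$ for all $x\in\Lambda$. The unstable manifold of $z$ contains a point $y$ with $|y-z|=2r$.

By (4), some $i\in[n/3,2n/3]$ has $|X_i-z|\le n^{-1/(2D)}\le r$, and at least $cnr^D$ indices $\nu$ in that range have $|X_\nu-y|\le r$. These indices belong to $A_i$. So the average of $\langle z-X_\nu,z\rangle$ over $A_i$ is at least $cr^{D+2}$. The bias at $i$ is therefore at least $cr^{D+2}-n^{-1/(2D)}=n^{-o(1)}$. ∎

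Thus display (10) of [Sto04] fails. Taking $Z_i\equiv0$ shows that Corollary 4.1 there fails too, so a different filter is needed.

### 2.2 A pilot estimate

Put $q=3\lceil\sqrt{\log n}\rceil$. To an integer $t$ attach the *block* $(t,t+q]$ and the *window* $(t-q,t+2q]$. Let $t$ run over the multiples of $q$ in $[q,n-2q]$. From now on $I$ is the union of their blocks.

Choose a prime $q'\in(3q,6q)$, and let $\Gamma$ consist of its positive multiples up to $n/3$. The set $\Gamma$ is balanced and its windows are disjoint. Define

$$\Gamma_t=\{\nu\in\Gamma:|Y_{\nu+k}-Y_{t+k}|<3\delta\text{ for }-q<k\le2q\},\qquad x^0_{t+k}=\frac1{|\Gamma_t|}\sum_{\nu\in\Gamma_t}Y_{\nu+k}\quad(1\le k\le q).$$

An empty average is $0$. The *tube* is the set of sequences $x$ with $\max_I|x_i-x_i^0|\le q^{-2}$. Let $S$ be the union of the middle thirds of those blocks of $I$ that lie in $[n/2,9n/10]$.

**LEMMA 2.3** *With high probability $X$ lies in the tube. For large $n$, $x^0$ is a function of $X_0$ and the $Z_i$ with $i\notin S$.*

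PROOF: Call the first $q/3$ and last $q/3$ positions of a window *outer*. If $\nu\in\Gamma_t$, then $|X_{\nu+k}-X_{t+k}|<5\delta$ throughout the window. Under this condition on $X$, Lemma 2.1 gives $|X_{\nu+k}-X_{t+k}|\le Ce^{-cq}<\delta$ at all non-outer positions. At those positions the inequality for $Y$ is automatic.

Hence $\Gamma_t$ is determined by $X_0$ and the noise at the outer positions of the windows of $t$ and of $\Gamma$. None of these times lies in $S$, and neither does any time $\nu+k$ being averaged. This proves the second claim.

The set $\Gamma_t$ contains every $\nu\in\Gamma$ with $|X_\nu-X_t|\le e^{-Cq}$. By (4), with high probability $|\Gamma_t|\ge\sqrt n$ for all $t$.

Fix $t$ and $1\le k\le q$, and condition on the variables that determine $\Gamma_t$. At most one time $\nu+k$ lies in the window of $t$. The other $Z_{\nu+k}$ remain independent and centered. Hoeffding's inequality and a union bound give $\max_I|x_i^0-X_i|\le Ce^{-cq}+n^{-1/5}\le q^{-2}$ with high probability. ∎

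### 2.3 Two new filters

**Filter A.** Put $\tau(\sigma)=2d/(\sigma+2d)$. Minimize

$$\sum_{i\in I}|Y_i-x_i|^2+n^{\tau(\sigma)} \tag{5}$$

over integers $2\le\sigma\le q$ and $(\sigma,q)$-regular sequences $x$ in the tube. Let $\hat X$ be a minimizing sequence.

**Filter B** (for a given real $s\ge2$). Put $J=\lceil\log n\rceil+1$. Distribute the middle thirds that make up $S$ among disjoint sets $S_1,\dots,S_J$. Up to rounding, $S_J$ gets half of them and the other sets share the rest equally. Put $T_j=\{\nu:\nu,\nu+1\in S_j\}$. These sets are balanced, $|T_j|\ge cn/\log n$, and $|T_J|\ge cn$.

Given $x^{j-1}$, form the sets

$$A(i,r)=\{\nu\in T_j:|x_\nu^{j-1}-x_i^{j-1}|\le r\},\qquad i\in T_j,\ r\ge0.$$

There are at most $n^2$ different ones. Let $x^j$ be an $(s,L)$-regular sequence in the tube, with the integer $L\ge1$ as small as possible, such that for all these sets $A$,

$$\Big|\frac1{|A|}\sum_{\nu\in A}(Y_{\nu+a}-x^j_{\nu+a})\Big|\le\delta\sqrt{\frac{12d\log n}{|A|}}\qquad(a=0,1). \tag{6}$$

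Set $\hat X=x^J$.

In either filter, if there is no candidate we keep the preceding estimate. For fixed $s$ and $L$ the candidates form a compact set, by the Arzelà–Ascoli theorem, so the choices can be made measurably. In Filter B the choice at stage $j$ uses only $x^0$, $x^{j-1}$ and $(Y_i)_{i\in S_j}$.

The following hypothesis is needed only for Filter B.

**HYPOTHESIS 2.3** *Either $\Lambda$ is a $C^s$ submanifold, or $\Lambda$ is* nowhere flat: *there is a $c>0$ such that for all $x\in\Lambda$, $0<r\le1$ and unit vectors $\xi$, some $y\in\Lambda$ has $|y-x|\le r$ and $|\langle y-x,\xi\rangle|\ge cr$.*

## 3 Examples

This section verifies Hypothesis 2.3 for two families. A unit vector has an orthogonal projection of length at least $c$ on $E_x^+$ or on $E_x^-$. Unstable discs lie in $\Lambda$, and the local invariant manifolds are uniformly $C^2$. So it suffices to check nowhere flatness inside the stable manifolds.

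### 3.1 Smale's solenoid map

On the solid torus $(\mathbf R/2\pi\mathbf Z)\times\{z\in\mathbf C:|z|\le1\}$, smoothly embedded in $\mathbf R^3$, consider

$$G(\theta,z)=\big(2\theta,\ \beta z+\tfrac12e^{i\theta}+g(\theta,z)\big),\qquad0<\beta<\tfrac12.$$

Smale's map is the case $g=0$, and we take $5\delta$ below one of its separation thresholds. Fix a small $\eta_0>0$. Let $\mathcal S_s$ consist of the maps $G$ for which $g$ is $C^s$, $\|g\|_s\le\eta_0$, and $D_zg=0$ on the attractor $\Lambda_G$.

An orbit $X_i^G=(\theta_i,z_i)$ in $\Lambda_G$ is determined by its angles $\omega=(\theta_i)_{i\in\mathbf Z}$. Under the SRB measure, $\theta_0$ is uniform and its successive preimages are chosen by fair coins, whatever $G$ is. Contraction in the fibers gives, for the same $\omega$,

$$|X_i^{G'}-X_i^G|\le C\sum_{k\ge1}2^{-k}|(g'-g)(X^G_{i-k})|. \tag{7}$$

In particular, for small $\eta_0$, every $G\in\mathcal S_s$ has a separation threshold above $5\delta$.

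Fixing $\theta_{-1},\dots,\theta_{-m}$ divides the fiber of $\Lambda_G$ over $\theta_0$ into $2^m$ *pieces of level $m$*, each of conditional mass $2^{-m}$.

**LEMMA 3.1** *For $G\in\mathcal S_s$, the pieces of level $m$ in a fiber have diameter at most $C\beta^m$, width at least $c\beta^m$ in every direction, and mutual distances at least $c\beta^m$. Hence $\Lambda_G$ is nowhere flat, and $cr^D\le\mu(B(x,r))\le Cr^D$ for $x\in\Lambda_G$ and $r\le1$, where $D=1+\log2/\log(1/\beta)$.*

PROOF: When $g=0$ we have $z_0=\frac12\sum_{k\ge1}\beta^{k-1}e^{i\theta_{-k}}$. Averaging over $\theta_{-3},\theta_{-4},\dots$ shows that the convex hull of a fiber contains the four points $\frac12(e^{i\theta_{-1}}+\beta e^{i\theta_{-2}})$. These are the endpoints of two perpendicular segments of length $\beta$. The two pieces of level 1 are at least $1-2\beta$ apart. By (7), for every $G\in\mathcal S_s$ the fibers have width at least $c$ and the pieces of level 1 are at least $c$ apart.

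Let $w_j\in\mathbf C$ be the difference between the $j$th images of two points in one fiber of $\Lambda_G$. Since $D_zg=0$ on $\Lambda_G$, we have $w_{j+1}=\beta w_j+O(\eta_0|w_j|^2)$. Also $|w_j|\le2^{1-j}$. Therefore $w_m=\beta^mw_0(1+O(\eta_0))$, which gives the three bounds on pieces.

Along unstable curves $z$ is a uniformly Lipschitz function of $\theta$. Integrating the conditional masses over $\theta$ gives the bounds on balls. ∎

### 3.2 Planar attractors

Every Axiom A attractor with $\dim E^-=1$ is nowhere flat. This includes all those in the plane.

Indeed, the intersection of $\Lambda$ with a local stable manifold has no isolated points. By local product structure and compactness, each point of $\Lambda$ has a companion in $\Lambda$ on its local stable manifold, at distance at least $c$. Apply $F^m$ to the companion of $F^{-m}x$. By bounded distortion on stable curves, its distance from $x$ is comparable to $\|DF^m|E^-_{F^{-m}x}\|$. These numbers tend to zero and consecutive ones have bounded ratio, so every scale is represented.

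## 4 Convergence rate

### 4.1 All attractors

The rate for Filter A rests on two lemmas. The first makes no assumption on the shape of $\Lambda$.

**LEMMA 4.1** *Let $F$ be $C^s$ for an integer $s\ge20d\chi$. Then every $g$ with $\|g\|_s\le1$ satisfies*

$$\|g\|_\Lambda\le C\|g\|_{L^2(\mu)}^{\,1-8d\chi/s}.$$

PROOF: Put $p=\lfloor s/4\rfloor$. Steps 1–3 adapt [GL06, GL08]. They show that, after averaging over unstable discs, $h\circ F^k$ is very close to a fixed finite-dimensional space. Steps 4 and 5 apply this to $h=|g|^2$.

*Step 1: leaves.* Take a small neighborhood $V$ of $\Lambda$ with $F(\overline V)\subset V$, on which $\|DF\|\le\lambda^{-\chi}$ and the splitting extends continuously. Let $\Pi$ be a $u$-plane at a point of $V$, lying in the cone $|v^-|\le2|v^+|$. The standard cone estimates give

$$|DF^mv|\ge c\lambda^{-m}|v|\quad(v\in\Pi),\qquad\operatorname{dist}(DF^mv,DF^m\Pi)\le C\lambda^m|v|\quad(v\in\mathbf R^d), \tag{8}$$

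and the angle between $DF^m\Pi$ and $E^+$ tends to zero uniformly.

Fix a small $\rho$. Cover $\Lambda$ by finitely many boxes $O_x=\{x+v^++v^-:v^\pm\in E_x^\pm,\ |v^\pm|<\rho/2\}$ with $x\in\Lambda$. A *leaf* in the chart of $x$ is a $C^{2p+1}$ map

$$\gamma(t)=x+t+f(t),\qquad t\in E_x^+\cong\mathbf R^u,\ |t|\le2\rho,$$

where $f$ has values in $E_x^-$, $|f(0)|\le\rho$, $\|Df\|\le1$, and $\|D^kf\|\le K_k$ for $2\le k\le2p+1$. The leaves in one chart form a convex set.

Put $\Phi=F^m$ with $m$ large. In Steps 1 and 2, $C$ and $c$ are independent of $m$ and the $K_k$, while $C'$ need not be.

Given a leaf $\gamma$ and $|t_0|\le\rho$, the point $\Phi\gamma(t_0)$ lies in one of the boxes. In that chart, by (8), the image of $\Phi\gamma$ contains a full graph $\tilde\gamma=\Phi\circ\gamma\circ\sigma$ through this point. Its defining function $\tilde f$ has $|\tilde f(0)|\le\rho$ and $\|D\tilde f\|\le1$, and

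$$\|D\sigma\|\le C\lambda^m,\qquad\|D\sigma^{-1}\|\le C\lambda^{-\chi m}.$$

Differentiate $\tilde\gamma=\Phi\gamma\sigma$ $k$ times and reduce modulo the tangent plane. The term containing $D^k\sigma$ drops out, and (8) gives

$$\|D^k\tilde f\|\le(C\lambda^m)^{k+1}K_k+C'(m,K_2,\dots,K_{k-1}).$$

So the $K_k$ can be chosen successively to make $\tilde\gamma$ a leaf. We also take them so large that the unstable disc through each $y\in O_x\cap\Lambda$ is a leaf $\gamma_{x,y}$.

The set $\sigma(\{|t|<\rho\})$ contains a ball of radius $c\lambda^{\chi m}$ about $t_0$. Hence there are at most $C\lambda^{-u\chi m}$ leaves $\gamma_l=\Phi\gamma\sigma_l$, and a partition of unity $\zeta_l$ on $\{|t|\le\rho\}$, with $\zeta_l$ supported in $\sigma_l(\{|t|<\rho\})$. For $H$ supported in $\{|t|\le\rho\}$,

$$\int H\,dt=\sum_l\int(\zeta_lH)\circ\sigma_l\,|\det D\sigma_l|\,dt. \tag{9}$$

Here $|\det D\sigma_l|\le1$, and the derivatives of $\zeta_l$ and $\sigma_l$ up to order $2p+1$ are bounded by $C'$.

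*Step 2: a Lasota–Yorke inequality.* For a small $\kappa>0$ put $|\phi|_k=\sum_{i\le k}\kappa^i\sup\|D^i\phi\|/i!$. This norm is submultiplicative. For complex $h\in C^p(\overline V)$ let

$$N_{j,k}(h)=\sup\Big|\int\partial^\beta h(\gamma(t))\,\phi(t)\,dt\Big|.$$

The supremum is over leaves $\gamma$, multi-indices $|\beta|=j$, and $C^k$ functions $\phi$ supported in $\{|t|\le\rho\}$ with $|\phi|_k\le1$. Put $N_j=N_{j,p+j}$ for $0\le j\le p$, and $N_w=\max_{j<p}N_{j,p+j+1}$. We claim that

$$N_j(h\circ\Phi)\le C\lambda^{(p-u\chi)m}N_j(h)+C'\sum_{i<j}N_i(h)+C'N_w(h). \tag{10}$$

By the chain rule, $\partial^\beta(h\circ\Phi)(\gamma)$ equals $D^jh(\Phi\gamma)[v_1,\dots,v_j]$ plus terms with fewer derivatives of $h$. The $v_i$ are columns of $D\Phi(\gamma)$. All coefficients are $C^{2p}$, because $F$ is $C^{3p}$. By (9), the terms with fewer derivatives contribute at most $C'\sum_{i<j}N_i(h)$.

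Write $v_i=a_i+D(\Phi\gamma)b_i$, with $a_i$ normal to the image of $\Phi\gamma$. Then $a_i$ and $b_i$ are $C^{2p}$, and $|a_i|\le C\lambda^m$ by (8). A term with a tangential factor is a combination of $t$-derivatives of functions $\partial^{\beta'}h(\Phi\gamma(t))$ with $|\beta'|=j-1$. One integration by parts and (9) bound its contribution by $C'N_{j-1}(h)$.

There remains $D^jh(\Phi\gamma)[a_1,\dots,a_j]$. By (9) it contributes at most $C\lambda^{-u\chi m}$ integrals of the form

$$\int\partial^{\beta'}h(\gamma_l)\,\psi\cdot(\phi\circ\sigma_l)\,dt,\qquad|\beta'|=j.$$

Here $\psi$ is supported in $\{|t|\le\rho\}$, $|\psi|\le(C\lambda^m)^j$, and the derivatives of $\psi$ up to order $2p$ have bounds independent of $\kappa$. Choose $\kappa$, depending on $m$, so small that $|\psi|_{2p}\le2(C\lambda^m)^j$ and $|\phi\circ\sigma_l|_k\le2|\phi|_k$ for $k\le2p$. This proves (10) for $j=p$.

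For $j<p$, write $\phi=\phi_1+\phi_2$, where $\phi_1$ is a mollification of $\phi$. The derivative of $\phi_2$ of order $p+j$ has supremum at most twice that of $\phi$. Its lower derivatives tend to zero with the mollification radius, uniformly in $\phi$. For a small fixed radius we thus have

$$|\phi_2\circ\sigma_l|_{p+j}\le3(C\lambda^m)^{p+j},\qquad|\phi_1\circ\sigma_l|_{p+j+1}\le C'.$$

These two parts give the first and last terms of (10).

*Step 3: a finite-dimensional approximation.* Put $\vartheta=\lambda^{(p-u\chi-1)m}$, and fix $m$ so large that the first coefficient in (10) is at most $\vartheta/4$. From now on constants may depend on $m$. Let $Uh=h\circ\Phi$ and $\|h\|_*=\sum_jb^jN_j(h)$. For small $b>0$,

$$\|Uh\|_*\le\tfrac13\vartheta\|h\|_*+CN_w(h),\qquad N_w(h)\le C\|h\|_*.$$

The unit ball of $\|\cdot\|_*$ is totally bounded for $N_w$. To see this, let $|\beta|=j<p$, let $\gamma,\gamma'$ be leaves in one chart, and let $|\phi|_{p+j+1},|\phi'|_{p+j+1}\le1$. Differentiating along the segment of leaves from $\gamma$ to $\gamma'$ gives

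$$\Big|\int\partial^\beta h(\gamma)\phi-\int\partial^\beta h(\gamma')\phi'\Big|\le CN_{j+1}(h)\|\gamma-\gamma'\|_{C^{2p}}+N_j(h)|\phi-\phi'|_{p+j}.$$

The pairs $(\gamma,\phi)$ are totally bounded for the distances on the right, so the Arzelà–Ascoli theorem applies.

We now use the following criterion [Nus70, Hen93]. Suppose that a bounded operator on a Banach space satisfies $\|Uh\|\le a\|h\|+CN(h)$, where $N$ is a continuous seminorm for which the unit ball is totally bounded. Then its essential spectral radius is at most $2a$.

Apply this to the completion $\mathcal B$ of $C^p(\overline V)$ for $\|\cdot\|_*$, modulo null vectors. The essential spectral radius of $U$ is below $\vartheta$. So there is a finite-dimensional spectral subspace $\mathcal E\subset\mathcal B$ with

$$\operatorname{dist}_*(U^kh,\mathcal E)\le C\vartheta^k\|h\|_*\qquad(h\in\mathcal B,\ k\ge0). \tag{11}$$

*Step 4: from the average disc to every disc.* Fix a smooth $\phi_0\ge0$, supported in $\{|t|\le\rho\}$ and equal to 1 on $\{|t|\le3\rho/4\}$. Let $\Omega$ be the disjoint union of the sets $O_x\cap\Lambda$, each carrying the restriction of $\mu$. Define

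$$\mathcal Jh(x,y)=\int h(\gamma_{x,y}(t))\,\phi_0(t)\,dt.$$

Unstable discs vary continuously, and $|\mathcal Jh|\le CN_0(h)$. So $\mathcal J$ extends to a bounded map from $\mathcal B$ to the bounded continuous functions on $\Omega$.

Since $\mu$ has full support, the $L^1(\Omega)$ seminorm is a norm on $\mathcal J\mathcal E$. This space is finite-dimensional, so that norm is equivalent to the supremum norm there. By (11),

$$\sup_\Omega|\mathcal JU^kh|\le C\|\mathcal JU^kh\|_{L^1(\Omega)}+C\vartheta^k\|h\|_*.$$

On the union of the discs $\gamma_{x,y}$ in one chart, the conditional measures of $\mu$ on the discs have densities bounded away from zero and infinity [PS82]. Hence $\|\mathcal Jh\|_{L^1(\Omega)}\le C\int|h|\,d\mu$ for continuous $h$.

Take $h=|g|^2$ and put $\varepsilon=\|g\|_{L^2(\mu)}$. Since $\mu$ is invariant,

$$\sup_\Omega\mathcal JU^k|g|^2\le C(\varepsilon^2+\vartheta^k)\qquad(k\ge0). \tag{12}$$

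*Step 5: from discs to points.* Let $M=\|g\|_\Lambda=|g(z)|$ with $z\in\Lambda$. We may assume $M>0$, and then $0<\varepsilon\le1$. On an unstable leaf, $g\circ\gamma$ is bounded by $M$ and has bounded $C^{2p+1}$ norm. The Landau–Kolmogorov inequality bounds its derivative by $CM^{1-1/(2p+1)}$. So $|g|\ge M/2$ on the unstable disc of radius $cM^{1/(2p+1)}$ about $z$.

The preimage of this disc under $\Phi^k$ contains an unstable disc of radius $cM^{1/(2p+1)}\lambda^{\chi mk}$ about $\Phi^{-k}z$. Evaluating (12) at $\Phi^{-k}z$ gives

$$M^{2+u/(2p+1)}\lambda^{u\chi mk}\le C(\varepsilon^2+\vartheta^k).$$

Take the least $k\ge0$ with $\vartheta^k\le\varepsilon^2$. Then $M\le C\varepsilon^{1-\eta}$, where

$$\eta=\frac{u\chi}{p-u\chi-1}+\frac u{4p+2}.$$

Finally, $p\ge s/5$ and $u\chi+1\le d\chi\le s/20$. Thus $\eta\le(\frac{20}3+\frac54)d\chi/s\le8d\chi/s$. ∎

We shall use the entropy bound of [KT59]: on a fixed cube, the set $\{\|G\|_s\le L\}$ splits into at most $\exp(C(L/\epsilon)^{d/s})$ classes of uniform diameter at most $\epsilon$.

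**LEMMA 4.2** *Fix an integer $\sigma\ge2$. With high probability, every $(\sigma,q)$-regular $x$ with $\max_I|x_i-X_i|\le2q^{-2}$ satisfies*

$$\sum_I|Y_i-x_i|^2-\sum_I|Z_i|^2\ge\tfrac12\sum_I|x_i-X_i|^2-\tfrac12n^{\tau(\sigma)}.$$

PROOF: Condition on $X_0$ and put $e=x-X$. We must show that

$$W(x)=2\sum_I\langle Z_i,e_i\rangle-\tfrac12\sum_I|e_i|^2\le\tfrac12n^{\tau(\sigma)}.$$

For a fixed $x$, Hoeffding's inequality gives $P[W(x)>w]\le\exp(-w/(4\delta^2))$.

Split the maps with $\|G\|_\sigma\le q$ into classes of diameter $\epsilon=n^{-\sigma/(\sigma+d)}$ on a cube containing the unit neighborhood of $\Lambda$. The logarithm of their number is at most $Cq^{d/\sigma}n^{d/(\sigma+d)}=o(n^{\tau(\sigma)})$. From each class that produces a sequence as in the statement, select one such sequence $x'$. With high probability, $W(x')\le n^{\tau(\sigma)}/4$ for all of them.

If $x$ comes from the same class as $x'$, then $\max|x_i-x_i'|\le4q^{-2}<1/q$. So (3) gives

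$$|W(x)-W(x')|\le C\sum_I|x_i-x_i'|\le Cq(n\epsilon+q)=o(n^{\tau(\sigma)}).\qquad∎$$

**THEOREM 4.1** *Under Hypotheses 2.1 and 2.2, on any Axiom A attractor, Filter A satisfies the following almost surely.*

*(a) If $F$ is $C^2$, then $R_n=O(n^{-\alpha})$ for every $\alpha<1/((d+1)(D+2))$.*

*(b) If $F$ is $C^s$ for an integer $s\ge20d\chi$, then $R_n=O(n^{-1/2+10d\chi/s})$.*

PROOF: Take $s=2$ in case (a). Work on the events of Lemma 2.3 and of Lemma 4.2 for $2\le\sigma\le s$. By Lemma 2.1, the pair $(s,X)$ competes in (5).

Let $\hat\sigma$ be the minimizing order. If $\hat\sigma<s$, Lemma 4.2 gives $\frac12n^{\tau(\hat\sigma)}\le n^{\tau(s)}$, which is false for large $n$. So $\hat X$ is $(s,q)$-regular, say with map $G$. Lemma 4.2 then shows that $e=\hat X-X$ has $\sum|e_i|^2\le3n^{\tau(s)}$.

Put $g=(G-F)/(2q)$, so that $\|g\|_s\le1$. The identity

$$(G-F)(X_i)=e_{i+1}-\big(G(X_i+e_i)-G(X_i)\big) \tag{13}$$

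gives $|g(X_i)|\le|e_i|+|e_{i+1}|$. Let $T$ be $I$ without its last point. Using (3) with $y=X$ for the second bound, we obtain

$$\sum_T|g(X_i)|^2\le12n^{\tau(s)},\qquad R_n\le2q^2\|g\|_\Lambda+q/n. \tag{14}$$

(a) Let $r=n^{-\alpha'}$, where $\max(\alpha,0)<\alpha'<1/((d+1)(D+2))$. If $\|g\|_\Lambda\ge2r$, then $|g|\ge r$ on a ball of radius $r$ centered on $\Lambda$. By (4), the sum in (14) is then at least $cnr^{D+2}$. This is impossible for large $n$, since $\tau(2)=d/(d+1)$. Hence $\|g\|_\Lambda<2r$, and (a) follows.

(b) Put $\eta=8d\chi/s\le2/5$. In the unit ball of $\|\cdot\|_s$, fix a $1/n$-net $\{g_l\}$ for $\|\cdot\|_\Lambda$ of size at most $\exp(Cn^{d/s})$. Put

$$\varepsilon_l=\|g_l\|_{L^2(\mu)},\qquad E_l=\{x\in\Lambda:|g_l(x)|\ge\varepsilon_l/2\},$$

and consider the $l$ with $\varepsilon_l\ge n^{-1/2}$. We have $\frac34\varepsilon_l^2\le\mu(E_l)\|g_l\|_\Lambda^2$. Lemma 4.1 therefore gives $\mu(E_l)\ge c\varepsilon_l^{2\eta}\ge cn^{-\eta}$.

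Since $d/s<1-\eta$, Lemma 2.2 applies to all these $E_l$ at once with high probability. Let $g_l$ be a net point within $1/n$ of $g$. If $\varepsilon_l\ge n^{-1/2}$, then $|g(X_i)|\ge\varepsilon_l/2-2/n$ for at least $cn\varepsilon_l^{2\eta}$ indices in $T$. By (14), $n\varepsilon_l^{2+2\eta}\le Cn^{2d/s}$. This last bound also holds if $\varepsilon_l<n^{-1/2}$.

Using Lemma 4.1 again,

$$\|g\|_\Lambda\le\frac1n+Cn^{-(\frac12-\frac ds)\frac{1-\eta}{1+\eta}}\le Cn^{-1/2+9d\chi/s}.$$

As $q^2=O(\log n)$, (14) completes the proof. ∎

Filter A does not depend on $s$. Letting $s\to\infty$, we have:

**COROLLARY 4.1** *Under Hypotheses 2.1 and 2.2, on any Axiom A attractor of a $C^\infty$ diffeomorphism, Filter A satisfies $P[R_n>n^{-\alpha}\text{ i.o.}]=0$ for every $\alpha<\frac12$.*

### 4.2 The rate for finite smoothness

The next lemma is a form of Markov's inequality. Its connection with nowhere flatness is classical [JW84], and we include a proof.

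**LEMMA 4.3** *Under Hypothesis 2.3 there is a $c>0$ with the following property. If $\|g\|_s\le1$ and $M=\|g\|_\Lambda$, then $|g(x)-g(y)|\le M/2$ for all $x,y\in\Lambda$ with $|x-y|\le cM^{1/s}$.*

PROOF: For a submanifold, use the Landau–Kolmogorov inequality in charts. Suppose that $\Lambda$ is nowhere flat and $M>0$. Put $k=\lceil s\rceil-1$, $\gamma=s-k$ and $h=M^{1/s}$. Let $a_j=M^{-1}h^j\max_\Lambda\|D^jg\|$ and $A=\max_{j\le k}a_j\ge a_0=1$.

Fix $j<k$ and $0<t\le1$. Expand a component of a $j$th derivative of $g$ about $x\in\Lambda$. Evaluate at a point $y\in\Lambda$ with $|y-x|\le th$ whose displacement along the gradient of that component has size at least $cth$. Taylor's formula gives

$$ta_{j+1}\le C(a_j+t^2A+t^{1+\gamma}).$$

So $b_j=a_j/A$ satisfies $b_{j+1}\le C(b_j/t+t^\gamma)$. Taking $t=\sqrt{b_j}$, or $t\to0$ if $b_j=0$, gives $b_{j+1}\le Cb_j^{\gamma/2}$. Since $b_0=1/A$ and some $b_j$ equals 1, we get $A\le C$.

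Taylor's formula now yields $|g(x)-g(y)|\le CM|x-y|/h$ for $|x-y|\le h$. ∎

**THEOREM 4.2** *Let $F$ be $C^s$ for a real $s\ge2$, and let $D$ satisfy (2). Under Hypotheses 2.1–2.3, Filter B satisfies*

$$R_n=O\Big(\Big(\frac{\log n}n\Big)^{s/(2s+D)}\Big)\quad\text{almost surely.}$$

PROOF: By Lemma 2.3 and induction, $x^{j-1}$ is independent of the noise on $S_j$. Apply Hoeffding's inequality to each coordinate, conditionally on $x^{j-1}$. It shows that $X$ passes all the tests (6), at all stages, except with probability at most $4dJn^{-4}$.

Put $h_j=(\log n/|T_j|)^{1/(2s+D)}$. With high probability, $X$ also lies in the tube and (4) holds for each pair $(T_j,h_j)$. We work on these events.

At stage $j$ the sequence $X$ is a candidate with $L=L_0$. So $x^j$ is $(s,L_0)$-regular, say with map $G$. Put $e=x^j-X$, $g=G-F$ and $M=\|g\|_\Lambda=|g(z)|$ with $z\in\Lambda$. Let $r_j$ be the error (1) of $x^j$. By (3),

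$$r_j\le L_0(M+1/n). \tag{15}$$

Let $r=\max(h_j,r_{j-1})\le2q^{-2}$. Choose $i\in T_j$ with $|X_i-z|\le h_j$, and put $A=A(i,4r)$. This set contains every $\nu\in T_j$ with $|X_\nu-z|\le h_j$, so $|A|\ge c|T_j|h_j^D$. Each $\nu\in A$ has $|X_\nu-z|\le7r$.

Both $X$ and $x^j$ pass (6). Hence the averages of $e_\nu$ and of $e_{\nu+1}$ over $A$ have norm at most $C\sqrt{\log n/|A|}\le Ch_j^s$. By (13),

$$g(X_\nu)=e_{\nu+1}-DG(z)e_\nu+O(q^{-2}|e_\nu|)\qquad(\nu\in A).$$

Averaging and using (15),

$$\Big|\frac1{|A|}\sum_{\nu\in A}g(X_\nu)\Big|\le Ch_j^s+Cq^{-2}M.$$

Apply Lemma 4.3 to $g/(2L_0)$. Either $M\le Cr^s$, or $|g(X_\nu)-g(z)|\le M/2$ for all $\nu\in A$. In the second case the left side above is at least $M/2$, so $M\le Ch_j^s$. In both cases (15) gives

$$r_j\le C\max(h_j,r_{j-1})^s\le\max(Ch_j^s,\ r_{j-1}/3), \tag{16}$$

with $C$ independent of $j$.

After $J-1$ stages, $r_{J-1}\le C((\log n)^2/n)^{s/(2s+D)}\le h_J$. The first inequality in (16) then gives $r_J\le Ch_J^s$. Since $|T_J|\ge cn$, this is the claim. ∎

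### 4.3 Lower bounds

In this subsection the noise terms have the common density $f(z)\propto\exp(-1/(\delta^2-|z|^2))$ on $|z|<\delta$. The filter may know $f$.

**LEMMA 4.4** *Let $X,X^1,\dots,X^N$, $N\ge2$, be signals that are functions of one random element $\omega$, independent of the noise. Suppose that $|X_i^j-X_i|\le n^{-a}$ for a fixed $a>0$, and that $E\sum_{i\le n}|X_i^j-X_i|^2\le H$ for all $j$. Suppose also that, with probability at least $1-\pi$, any two of the $X^j$ differ by more than $2b$ at some time in the range of (1). Then for any filter there is a $j$ such that, when the signal is $X^j$,*

$$P[R_n\le b]\le\pi+C(H+1)/\log N.$$

PROOF: Let $\tilde f=(1-1/n)f+f_1/n$, where $f_1$ is the uniform density on $|z|<2\delta$. We have $\|D^kf\|\le C_k\sqrt f$ for every $k$. Taylor's formula thus gives $|f(z-v)-f(z)|\le C_k(|v|\sqrt{f(z)}+|v|^k)$. For $|v|\le n^{-a}$ and $k\ge1/a$, the Kullback–Leibler divergence of $f(\cdot-v)$ from $\tilde f$ is therefore at most

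$$\int\frac{(f(z-v)-\tilde f(z))^2}{\tilde f(z)}\,dz\le C\big(|v|^2+n|v|^{2k}+1/n\big)\le C(|v|^2+1/n).$$

Let $Q$ be the law of $(\omega,Y)$ with signal $X$ and noise density $\tilde f$. The law of $(\omega,Y)$ with signal $X^j$ and noise density $f$ has divergence at most $C(H+1)$ from $Q$.

By Fano's inequality, no rule based on $(\omega,Y)$ identifies a uniformly chosen $j$ with probability above $C(H+1)/\log N$. But choosing the $X^j$ nearest to $\hat X$ succeeds whenever the signals are separated and $R_n\le b$. ∎

**THEOREM 4.3** *Fix any filter and positive numbers $b_n$, and let the noise have density $f$.*

*(a) Let $F$ have an Axiom A attractor, and suppose $b_n=o(n^{-1/2})$. Then $P[R_n>b_n\text{ i.o.}]=1$ for some translate $x\mapsto F(x-v)+v$.*

*(b) Let $s\ge2$ and $D=1+\log2/\log(1/\beta)$, and suppose $b_n=o((\log n/n)^{s/(2s+D)})$. Then $P[R_n>b_n\text{ i.o.}]=1$ for some $G\in\mathcal S_s$.*

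PROOF: In (a), call every translate *admissible*. In (b), call $G\in\mathcal S_s$ admissible if $g$ is $C^\infty$, $\|g\|_s<\eta_0$, and $D_zg=0$ on a neighborhood of $\Lambda_G$. We first prove:

(∗) Given an admissible $G$ and $\epsilon>0$, for every large $n$ there is an admissible $G'$ with $P_{G'}[R_n\le2b_n]\le\epsilon$. Its signal is uniformly within $n^{-c}$ of that of $G$. In case (b), also $\|g'-g\|_s\le\epsilon$.

In (a), translate $G$ by $jn^{-1/2}\xi/N$ for $1\le j\le N$, where $\xi$ is a unit vector and $N$ is a large constant. Lemma 4.4 applies with $H=1$, $\pi=0$ and $b=n^{-1/2}/(3N)$. This gives (∗).

In (b), put $h=(\log n/n)^{1/(2s+D)}$ and $N=\lfloor1/h\rfloor$, and let $t>0$ be a small constant. Choose $x_1,\dots,x_N\in\Lambda_G$ with equally spaced angles. Take $m$ with $\beta^m$ comparable to $h$.

By Lemma 3.1, the piece of level $m$ containing $x_j$ is at distance at least $ch$ from the rest of its fiber. Take a smooth cutoff in $z$, at scale $h$, that equals 1 within $ch/3$ of this piece and 0 beyond $2ch/3$. Multiply it by $th^s$ and by a smooth cutoff in $\theta$ about the angle of $x_j$, whose width is a sufficiently small multiple of $h$. The fibers vary in a Lipschitz way with $\theta$. So we obtain functions $g_j$ with disjoint supports such that, with new constants,

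- $\|g_j\|_s\le Ct$ and $|g_j|\le th^s$;
- $g_j=th^s$ on $B(x_j,ch)$, and $g_j=0$ outside $B(x_j,Ch)$;
- $D_zg_j=0$ within distance $ch$ of $\Lambda_G$.

Let $G_j=G+(0,g_j)$, with signal $X^j$. By (7), $|X_i^j-X_i|\le Cth^s=o(h)$. Thus $G_j$ is admissible for small $t$ and large $n$. By (7) and Lemma 3.1,

$$E\sum_{i\le n}|X_i^j-X_i|^2\le Cnt^2h^{2s+D}=Ct^2\log n.$$

By (4), with probability tending to one, each ball $B(x_j,ch/2)$ contains some $X_i$ with $n/3\le i\le2n/3$. For that $i$ and any $j'\ne j$, in the coordinates $(\theta,z)$,

$$X^j_{i+1}-X^{j'}_{i+1}=G(X_i^j)-G(X_i^{j'})+(0,th^s).$$

So the two signals differ by at least $cth^s$ at time $i$ or $i+1$. Since $b_n=o(h^s)$ and $\log N\ge c\log n$, Lemma 4.4 gives a $j$ with $P_{G_j}[R_n\le2b_n]\le Ct^2+o(1)$. This proves (∗).

Now apply (∗) repeatedly with $\epsilon=2^{-k}$, starting from $F$ in (a) and from Smale's map in (b). This gives maps $G^{(k)}$ and sample sizes $n_k$. Let the $n_k$ grow so fast that all steps after the $k$th together move the signal by at most $2^{-k}\min(b_{n_k},1/n_k)$.

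The maps converge to a map $G$, which in (a) is a translate. In (b) the convergence is in $\|\cdot\|_s$ and the attractors converge, so $G\in\mathcal S_s$.

Because $f$ is Lipschitz with compact support, the laws of $(\omega,Y_1,\dots,Y_{n_k})$ under $G$ and $G^{(k)}$ differ by at most $C2^{-k}$ in total variation. Hence $P_G[R_{n_k}\le b_{n_k}]\le C2^{-k}$, and the Borel–Cantelli lemma finishes the proof. ∎

## 5 Conclusion

Under Lalley's noise condition, the uniform rate $n^{-\alpha}$ for all $\alpha<\frac12$ is attainable on every $C^\infty$ Axiom A attractor, once $(\log n)^2$ times are omitted at each end. Lalley's filter does not attain it, and under a $C^2$ hypothesis alone no filter can guarantee it. For example, with the value $\beta=.45$ used in the simulations of [Sto04], Theorems 4.2 and 4.3 show that the best almost sure rate on $\mathcal S_2$ is exactly $(\log n/n)^{2/(4+D)}$, with exponent about $.34$.

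Two questions remain. We have not determined the best exponent at finite smoothness for every attractor. Also, our filters are defined by nonconvex optimization, and we make no claim that they can be computed efficiently.

## References

[Bow75] R. Bowen. *Equilibrium States and the Ergodic Theory of Anosov Diffeomorphisms*. Lecture Notes in Mathematics 470, Springer, 1975.

[DK01] P. L. Davies and A. Kovac. Local extremes, runs, strings and multiresolution. *Annals of Statistics*, 29:1, 2001.

[GL06] S. Gouëzel and C. Liverani. Banach spaces adapted to Anosov systems. *Ergodic Theory and Dynamical Systems*, 26:189, 2006.

[GL08] S. Gouëzel and C. Liverani. Compact locally maximal hyperbolic sets for smooth maps: fine statistical properties. *Journal of Differential Geometry*, 79:433, 2008.

[Hen93] H. Hennion. Sur un théorème spectral et son application aux noyaux lipchitziens. *Proceedings of the American Mathematical Society*, 118:627, 1993.

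[JW84] A. Jonsson and H. Wallin. *Function Spaces on Subsets of $\mathbf R^n$*. Harwood, 1984.

[KH95] A. Katok and B. Hasselblatt. *Introduction to the Modern Theory of Dynamical Systems*. Cambridge University Press, 1995.

[KT59] A. N. Kolmogorov and V. M. Tikhomirov. ε-entropy and ε-capacity of sets in function spaces. *Uspekhi Matematicheskikh Nauk*, 14(2):3, 1959.

[KY90] E. J. Kostelich and J. A. Yorke. Noise reduction: finding the simplest dynamical system consistent with the data. *Physica D*, 41:183, 1990.

[Lal99] S. P. Lalley. Beneath the noise, chaos. *Annals of Statistics*, 27:461, 1999.

[LN06] S. P. Lalley and A. B. Nobel. Denoising deterministic time series. arXiv:nlin/0604052, 2006.

[Nem85] A. S. Nemirovski. Nonparametric estimation of smooth regression functions. *Soviet Journal of Computer and Systems Sciences*, 23(6):1, 1985.

[Nus70] R. D. Nussbaum. The radius of the essential spectrum. *Duke Mathematical Journal*, 37:473, 1970.

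[PS82] Ya. B. Pesin and Ya. G. Sinai. Gibbs measures for partially hyperbolic attractors. *Ergodic Theory and Dynamical Systems*, 2:417, 1982.

[Sto82] C. J. Stone. Optimal global rates of convergence for nonparametric regression. *Annals of Statistics*, 10:1040, 1982.

[Sto04] J. H. Stover. A rate of convergence for a particular estimate of a noise-contaminated chaotic time series. Manuscript, 2002, updated 2004.
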